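# Honest Intervals for Conditional Treatment Effects Can Adapt to One Nuisance Function: Sharp Lengths and Costs with Outcome-Free Records

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short a confidence interval for a conditional average treatment effect at a point can be when nuisance smoothness is unknown. The data are labeled records and outcome-free covariate-treatment records from one population. We assume bounded responses, overlap, and a known Hölder radius and effect order. Coverage is required whenever the Hölder orders of the propensity and control mean satisfy stated bounds $\alpha\ge\alpha_0$, $\beta\ge\beta_0$ and $\alpha+\beta\ge S_0>0$.

Under a known uniform design, with orders in any bounded range, we give the optimal expected length at each $(\alpha,\beta)$ in closed form, up to constants. One interval attains it at all $(\alpha,\beta)$, with no logarithmic loss. The length can be polynomially below the worst-case rate, but at given sample sizes it benefits from the smoothness of at most one nuisance function. If only the sum of the orders is bounded below, labeled records alone allow no gain, whereas outcome-free records can.

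For orders at most one, the same length is attained with coverage over all covariate densities bounded above and below, provided the true density is as smooth as the nuisances. In both settings we also determine the optimal expected cost of sequential sampling to a prescribed precision. Constant effects are included, except when $\alpha_0$ or $\beta_0$ equals a quarter of the dimension.

## 1 Introduction

Suppose that we observe $n$ labeled records $(X,A,Y)$ and $m$ outcome-free records $(X,A)$, with $X\in[0,1]^d$. Put $N=n+m$. Let $\alpha,\beta,\gamma$ be the Hölder orders of the propensity, the control mean and the treatment effect. A recent working paper [CausalSmith] treats a known uniform design with $\alpha,\beta\in(0,1]$ and $\gamma\in[1,3]$. It shows that the minimax error for the effect at a point has order $r_o\vee r(\alpha+\beta)$, where

$$r_o=n^{-1/(2+d/\gamma)},\qquad r(S)=(nN)^{-1/(2+d/\gamma+d/S)}.$$

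This tells an investigator how many records of each kind to collect, provided that $\alpha$ and $\beta$ are known. An investigator can usually defend only weak lower bounds on them. Can the data show that the nuisances are smoother, and so justify a shorter interval or an earlier stop? For linear functionals over symmetric smoothness classes, the answer is known to be negative.

Here it is often positive. We keep $\gamma$ and the Hölder radius known, and require coverage whenever $\alpha\ge\alpha_0$, $\beta\ge\beta_0$ and $\alpha+\beta\ge S_0>0$. Under a known uniform design, the optimal expected length at the orders $(\alpha,\beta)$ is, up to constants,

$$\ell=r_o\vee\min\Big\{r(S_0),\ \ r(\alpha+\beta_0)\vee t_A,\ \ r(\alpha_0+\beta)\vee t_Y\Big\},\tag{1}$$

where

$$t_A=N^{-1/\kappa(\beta_0)},\qquad t_Y=n^{-1/\kappa(\alpha_0)},\qquad \kappa(s)=2+\frac d{2\gamma}+\frac{(d-4s)_+}{2S_0}.$$

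One interval attains (1) for all orders in a bounded range (Theorems 1 and 2). For orders at most one, the design may be unknown. Coverage then needs only upper and lower bounds on the density, and (1) is attained when the density is as smooth as the nuisances. Constant effects correspond to $\gamma=\infty$ and are covered if $\alpha_0,\beta_0\ne d/4$.

The three entries of the minimum are three ways to bound the confounding bias. One can rely on the assumptions alone. One can measure the roughness of the propensity from all $N$ records. Or one can measure the roughness of the response from the $n$ labels. The rates $t_A$ and $t_Y$ are the limits of these two measurements. The lower bound shows that no procedure does better than the best of the three.

The formula has the following consequences (Proposition 1 and Theorem 3).

- **At most one nuisance helps.** The sample sizes and the stated bounds determine which one.
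- **The known rate is a mean of two testing rates.** If $S_0=\alpha_0+\beta_0$ and $\alpha_0,\beta_0\le d/4$, then $r(S_0)$ is a weighted geometric mean of $t_A$ and $t_Y$. Adaptation exploits the imbalance between them.
- **Outcome-free records can be necessary.** If $\alpha_0=\beta_0=0$, no interval adapts when $m=0$. A gain requires $N$ to exceed an explicit power of $n$.
- **Sampling can stop early.** A doubling rule reaches a prescribed precision at the optimal order of expected cost, whenever a label costs at least as much as an outcome-free record.

For example, take a constant effect and $S_0=\beta_0<d/4$, and assume only overlap for the propensity. Planning for the worst case requires $N\gtrsim n^{d/(2\beta_0)}$ for a root-$n$ interval. If the propensity happens to be $\beta_0$-smooth, then $N\gtrsim n^{d/(4\beta_0)}$ is necessary and sufficient, with the same coverage guarantee. This is the square root of the planned count.

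Section 2 reviews related work and Section 3 fixes the model. Section 4 constructs the interval, Section 5 states the sharp results, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related work

The closest work is [CausalSmith], which lists adaptation, confidence intervals and unknown designs as open directions. Formula (1) reduces to its rate when $(\alpha,\beta)=(\alpha_0,\beta_0)$. Our known-design point estimator is its rectangular estimator with a higher polynomial degree. Our Hellinger bound adapts its smooth frame and its count of connected components.

The supervised exponent is due to Kennedy et al. [2024]. Hou and Li [2026] prove the supervised lower bound under a uniform design and study rough designs. Liu and Neykov [2026] treat global losses. These papers concern point estimation. Differences of nearby observations, which we use when the design is unknown, appear in Shen et al. [2020] and Hou and Li [2026].

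Robins et al. [2008] construct intervals for causal functionals at given smoothness. Liu et al. [2021] adapt point estimators to unknown smoothness at a logarithmic cost. Liu et al. [2020] give nearly assumption-free tests that can reveal undercoverage. We instead confirm that the bias is small, which requires $S_0>0$.

Low [1997] and Cai and Low [2004] establish the limits on adaptive intervals for linear functionals. Armstrong and Kolesár [2018, 2021] obtain such limits for regression and treatment effects, conditionally on covariates and treatments. Our coverage is unconditional, so the treatment pattern can serve as evidence about the propensity. Cai and Guo [2017] show in sparse regression that knowledge of the design changes what adaptation is possible.

Bounding an approximation error by a quadratic statistic is the idea behind adaptive confidence balls [Juditsky and Lambert-Lacroix, 2003; Robins and van der Vaart, 2006]. It rests on the gap between testing and estimation rates [Ingster, 1987]. Weak-norm versions appear in Deo and Randrianarisoa [2023] and Tang and Yang [2023]. We apply this idea to one factor of a bilinear bias.

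The lower bounds of Robins et al. [2009] and Kennedy et al. [2024] perturb the rougher nuisance under both hypotheses. Our results show that this asymmetry reflects an opportunity for inference. To our knowledge, the length (1), the restriction to one nuisance and the sequential cost are new. The first two are new even when $m=0$.

## 3 Setup and assumptions

The public parameters are $d\ge1$, $\gamma\in(0,\infty]$, $L\ge1$, $\varepsilon,\zeta\in(0,1/2)$, and the numbers $\bar s,\alpha_0,\beta_0,S_0$ below. Constants, including those in $\lesssim$ and $\asymp$, depend only on these parameters.

### 3.1 Variables and model restrictions

A record has covariates $X\in[0,1]^d$ with density $f$, a treatment $A\in\{0,1\}$ and a response $Y\in[0,1]$. Write

$$e(x)=P(A=1\mid X=x),\qquad E[Y\mid X=x,A]=\mu(x)+A\tau(x).$$

Under consistency and conditional exchangeability, $\tau$ is the conditional average treatment effect. The target is $\tau(x_0)$, with $x_0=(1/2,\dots,1/2)$.

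For $s>0$, put $k=\lceil s\rceil-1$. The norm $\|g\|_s$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. The norm $\|g\|_0$ is the sup norm.

**Assumption 1 (Overlap and effect regularity).** We have $\varepsilon\le e\le1-\varepsilon$. If $\gamma<\infty$, then $\|\tau\|_\gamma\le L$. If $\gamma=\infty$, then $\tau$ is constant.

**Assumption 2 (Design).** One of two settings is in force.

- *Known design:* $f\equiv1$, and $\bar s\in(0,\infty)$ is arbitrary.
- *Unknown design:* $1/L\le f\le L$, and $\bar s=1$.

**Definition 1 (Law classes).** For $\alpha,\beta\in[0,\bar s]$, the class $\mathcal M(\alpha,\beta)$ consists of the laws that satisfy Assumptions 1 and 2 with $\|e\|_\alpha\le L$ and $\|\mu\|_\beta\le L$. The subclass $\mathcal M^\circ(\alpha,\beta)$ also has $\|f\|_{\alpha\vee\beta}\le L$. Under the known design, the two classes coincide.

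**Definition 2 (Coverage model).** Fix $\alpha_0,\beta_0\ge0$ and $S_0>0$ with $\alpha_0+\beta_0\le S_0\le\bar s+(\alpha_0\wedge\beta_0)$. If $\gamma=\infty$, assume also that $\alpha_0,\beta_0\ne d/4$. Put

$$\Theta=\{(\alpha,\beta)\in[\alpha_0,\bar s]\times[\beta_0,\bar s]:\alpha+\beta\ge S_0\},\qquad \mathcal H=\bigcup_{(\alpha,\beta)\in\Theta}\mathcal M(\alpha,\beta).$$

The inequalities on $S_0$ say only that each of the three lower bounds is attained in $\Theta$.

### 3.2 Sampling experiment and coverage

We observe $n\ge1$ copies of $(X,A,Y)$ and $m\ge0$ copies of $(X,A)$, all independent and from the same law $P$. A possibly randomized interval $I$ is *honest* if

$$P\{\tau(x_0)\in I\}\ge1-\zeta\quad\text{for every }P\in\mathcal H.$$

### 3.3 Rate notation

Put $p_0=2+d/\gamma$ and $p(S)=p_0+d/S$. Then $r_o=n^{-1/p_0}$ and $r(S)=(nN)^{-1/p(S)}$, with $r(0)=1$. The quantities $\kappa$, $t_A$, $t_Y$ and $\ell=\ell(n,N;\alpha,\beta)$ are as in (1). For rough designs we also use

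$$\ell_\star=r_o\vee\min\{r(S_0),\ N^{-(\alpha+\beta_0)/d}\vee t_A\}.$$

## 4 Inference with outcome-free records

For each candidate precision $\eta$, we build an estimator whose sampling error has order $\eta$, and a check on its bias. The interval uses the smallest $\eta$ that passes the check.

If $n<6$, report $[-1,1]$. Otherwise form six disjoint folds, each with $\lfloor n/6\rfloor$ labeled and $\lfloor m/6\rfloor$ outcome-free records. Each fold has order $n$ labels and order $N$ records.

**Definition 3 (Scales).** For $\eta\in[r_o,1]$, put

$$h=\eta^{1/\gamma},\qquad \delta_+=(nN\eta^{p_0})^{-1/d},\qquad \delta_-=\eta^{1/S_0},\qquad \delta_j=h2^{-j}.$$

Let $J$ be the least $j\ge j_0$ with $\delta_j\le\delta_+$, where $j_0$ is a constant fixed in Lemma 2. Let $J_\star$ be the greatest $j$ with $\delta_j\ge N^{-1/d}$. Put

$$\mathcal J=\{j>J:\delta_j\ge\delta_-\}.$$

Since $\eta^{p_0}=\eta^2h^d$, these definitions give

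$$nh^d\eta^2\ge1,\qquad nNh^d\delta_+^d\eta^2=1,\qquad \delta_+\le N^{-1/d}\le h,\tag{2}$$

and, for $S>0$,

$$\delta_+^S/\eta=(r(S)/\eta)^{Sp(S)/d}.\tag{3}$$

In particular, $\delta_J\asymp\delta_+$ and $0\le J_\star\le J$. The estimator removes confounding at scales above $\delta_+$. The assumptions make confounding at scales below $\delta_-$ negligible. The check examines the remaining levels, which form $\mathcal J$.

**Definition 4 (Local spaces).** Let $C_h$ be the cube of side $h$ centered at $x_0$. Let $\nu_h$ be its uniform law and $w=h^{-d}1_{C_h}$. Unmarked norms and inner products of functions are those of $L^2(\nu_h)$, summed over components for vector-valued functions.

Let $\varphi$ be a rescaled orthonormal basis of the polynomials of degree at most $k_\gamma=\lceil\gamma\rceil-1$, with $k_\infty=0$. Let $V_j$ consist of the functions that are polynomial on each dyadic cell of $C_h$ of side $\delta_j$. The degree is at most $\lceil\bar s\rceil+k_\gamma$ under the known design, and zero under the unknown design.

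Write $\Pi_j$ for the projection onto $V_j$, $K_j$ for its kernel, and $\Delta_j=\Pi_j-\Pi_{j-1}$. Put $\psi=\varphi$ under the known design and $\psi=1$ under the unknown design.

**Algorithm 1 (Estimator at precision $\eta$).**

1. For a labeled record $O=(X,A,Y)$ in fold 5 and any record $O'=(X',A')$ in fold 6, put
$$Z=\begin{cases}w(X)\{\varphi(X)A-K_J(X,X')w(X')\varphi(X')A'\},&\text{known design},\\ w(X)w(X')K_J(X,X')(\Pi_J\varphi)(X)(A-A'),&\text{unknown design}.\end{cases}$$
2. Let $\hat R$ and $\hat Q$ be the averages of $ZY$ and $ZA\varphi(X)^\top$ over all such pairs.
3. If the least singular value of $\hat Q$ is at least $\varepsilon^2/(4L^2)$, let $\hat\tau_\eta$ be $\varphi(x_0)^\top\hat Q^{-1}\hat R$, clipped to $[-1,1]$. Otherwise put $\hat\tau_\eta=0$.

**Algorithm 2 (Check at precision $\eta$).**

1. For $j\in\mathcal J$ and $k\in\{1,3\}$, form the following random functions.
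   - $\hat F^A_{j,k}$ averages $w(X)\,(1,A\psi(X))\,(K_j-K_{j-1})(X,\cdot)$ over all records in fold $k$.
   - $\hat F^Y_{j,k}$ averages $w(X)\,(1,Y)\,(K_j-K_{j-1})(X,\cdot)$ over the labeled records in fold $k$.
   - Under the unknown design, $\hat F^\star_{j,k}$ averages $w(X)w(X')K_{J_\star}(X,X')(A-A')K_j(X,\cdot)$ over all $O$ in fold $k$ and $O'$ in fold $k+1$.
2. Put $s_A=s_\star=\beta_0$, $s_Y=\alpha_0$ and $t_\star=t_A$. For each available index $\bullet\in\{A,Y,\star\}$, compute
$$\hat T^\bullet=\sum_{j\in\mathcal J}\delta_j^{s_\bullet}\,\big(\langle\hat F^\bullet_{j,1},\hat F^\bullet_{j,3}\rangle_+\big)^{1/2}.$$
If $\beta_0=0$, keep only the term with the largest $j$ in $\hat T^\star$.
3. The check passes if $\eta\ge r(S_0)$, or if some index satisfies both $t_\bullet\le\eta$ and $\hat T^\bullet\le\eta$.

**Definition 5 (Interval).** Let $\hat\eta$ be the smallest $\eta\in\{1,1/2,1/4,\dots\}\cap[r_o,1]$ that passes. The value $1$ always passes. Put

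$$\hat I=[\hat\tau_{\hat\eta}-\Lambda\hat\eta,\ \hat\tau_{\hat\eta}+\Lambda\hat\eta].$$

**Theorem 1 (Coverage and length).** Under Assumptions 1 and 2 and Definition 2, there are constants $\Lambda$ and $C$ such that, for all $n\ge1$ and $m\ge0$, the interval $\hat I$ is honest and

$$\sup_{P\in\mathcal M^\circ(\alpha,\beta)}E_P|\hat I|\le C\ell\qquad\text{for every }(\alpha,\beta)\in\Theta.$$

Under the unknown design, also $\sup_{P\in\mathcal M(\alpha,\beta)}E_P|\hat I|\le C\ell_\star$.

## 5 Sharp length and sample requirements

All results in this section are under the conditions of Theorem 1.

**Theorem 2 (Optimal length).** Uniformly over $n\ge1$, $m\ge0$ and $(\alpha,\beta)\in\Theta$,

$$\inf_{I\text{ honest}}\ \sup_{P\in\mathcal M^\circ(\alpha,\beta)}E_P|I|\ \asymp\ \ell.$$

The lower bound needs coverage only at laws with $f\equiv1$ and binary responses. It holds with the supremum restricted to such laws with $\tau\equiv0$.

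Moreover, let $P_\circ$ be the law with uniform $X$ and independent fair coins $A$ and $Y$. Every honest interval satisfies

$$E_{P_\circ}|I|\gtrsim r_o\vee\min\{r(S_0),t_A,t_Y\}.$$

A smoother effect therefore brings no gain. The limits $t_A$ and $t_Y$ persist even at the simplest law in the model.

**Proposition 1 (When adaptation is possible).**

1. At most one of $t_A$ and $t_Y$ is smaller than $r(S_0)$. Hence, at given sample sizes, $\ell$ depends on at most one of $\alpha$ and $\beta$. If $\alpha_0\le S_0/2$, it does not depend on $\beta$.
2. If $S_0=\alpha_0+\beta_0$ and $\alpha_0,\beta_0\le d/4$, then $r(S_0)=t_A^{\theta}t_Y^{1-\theta}$, where $\theta=\kappa(\beta_0)/p(S_0)\in(0,1)$.
3. If $\alpha_0=\beta_0=0$, then $t_A<r(S_0)$ exactly when $N>n^{(p(S_0)+2)/(p(S_0)-2)}$. Otherwise, and in particular when $m=0$, we have $\ell=r_o\vee r(S_0)$ throughout $\Theta$.
4. Suppose $\alpha_0\le S_0/2$ and $(\alpha,\beta)\in\Theta$. Along any sequence of sample sizes, honest intervals with expected length $O(r_o)$ uniformly over $\mathcal M(\alpha,\beta)$ exist if and only if $N/n^q$ is bounded away from zero, where
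$$q=\frac1{p_0}\min\Big\{\frac d{S_0},\ \frac d{\alpha+\beta_0}\vee\kappa(\beta_0)\Big\}.$$

Part 4 concerns $\mathcal M$ rather than $\mathcal M^\circ$. Under the unknown design, it requires no smoothness of the density.

For an example, take $d=\gamma=1$, $\alpha_0=0$ and $\beta_0=S_0=1/8$, and suppose that $\alpha\ge1/8$. With $m=0$, the worst-case length is $n^{-2/11}$, while $\hat I$ has length of order $n^{-2/9}$. Reaching $r_o=n^{-1/3}$ takes $N\asymp n^{8/3}$ records in the worst case, and $N\asymp n^{3/2}$ here. At $n=1000$, these powers are $10^8$ and about $3\times10^4$.

We next let the data decide when to stop. An outcome-free record costs $1$ and a labeled record costs an integer $\lambda\ge1$. Rounding a real price up changes costs by at most a factor of two.

An *acquisition rule* repeatedly chooses a record type, using past data, and receives an independent record of that type. It eventually stops and reports a number. It is *$\eta$-valid* if, under every $P\in\mathcal H$, this number is within $\eta$ of $\tau(x_0)$ with probability at least $1-\zeta$.

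Put $u(S)=(\lambda\eta^{-p(S)})^{1/2}$, with $u(0)=\infty$, and

$$W_\lambda(\eta)=\lambda\eta^{-p_0}\vee\min\Big\{u(S_0),\ \ u(\alpha+\beta_0)\vee\eta^{-\kappa(\beta_0)},\ \ u(\alpha_0+\beta)\vee\lambda\eta^{-\kappa(\alpha_0)}\Big\}.$$

**Theorem 3 (Optimal acquisition cost).** There is $\eta_0>0$ such that, uniformly over $0<\eta\le\eta_0$, $\lambda\ge1$ and $(\alpha,\beta)\in\Theta$,

$$\inf_{\eta\text{-valid rules}}\ \sup_{P\in\mathcal M^\circ(\alpha,\beta)}E_P[\text{cost}]\ \asymp\ W_\lambda(\eta).$$

One rule attains this order at every $(\alpha,\beta)$. It draws fresh batches of doubling size and stops when the check first passes.

## 6 Discussion and limitations

Outcome-free records have two uses. Paired with labels, they remove confounding, which produces the count $nN$. Paired with each other, they show that little confounding remains, which produces $t_A$. The cost of the second use, $\eta^{-\kappa(\beta_0)}$, does not involve the price of a label.

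The restriction to one nuisance comes from an identity. At each scale, the product of the two smallest detectable nuisance amplitudes equals the smallest detectable covariance between the nuisances. Measuring both amplitudes therefore adds nothing to what the estimator already does. A gain arises only when a measured bound on one amplitude is multiplied by an assumed bound on the other.

### 6.1 Limitations and future work

The radius $L$ and the order $\gamma$ are known. The results determine orders, and we have not tried to make $\Lambda$ small. Both record types come from one population, and acquisition rules do not choose which covariate values to label.

For a rough unknown design, we determine the threshold in Proposition 1(4) but not the whole length function. Unknown designs with nuisance orders above one are not treated. Neither are the boundary orders $d/4$ for constant effects, or the population average of a heterogeneous effect.

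# Appendices

## A Upper-bound proofs

Throughout, $n\ge6$ and $\eta\in[r_o,1]$. Terms of the form $\delta^\gamma$ are zero when $\gamma=\infty$.

### A.1 Multiscale approximation

Define

$$E_jg=\frac{\Pi_j(fg)}{\Pi_jf},\qquad D_j=E_j-E_{j-1},\qquad a_j=\|D_j(e\psi)\|,\qquad b_j=\|D_j\mu\|.$$

Direct integration shows that the functions in Algorithm 2 have means

$$F^A_j=\Delta_j(f,fe\psi),\qquad F^Y_j=\Delta_j\big(f,f(\mu+e\tau)\big),\qquad F^\star_j=(\Pi_{J_\star}f)(\Pi_jf)(E_je-E_{J_\star}e).$$

**Lemma 1.** Let $(\alpha,\beta)\in\Theta$, $P\in\mathcal M(\alpha,\beta)$ and $j>J$.

- (a) $a_j\lesssim\delta_j^\alpha$ and $b_j\lesssim\delta_j^\beta$.
- (b) $a_j\lesssim\|F_j^A\|$ and $b_j\lesssim\|F^Y_j\|+\delta_j^{\alpha_0}+\delta_j^\gamma$.
- (c) Under the unknown design, $\big(\sum_{J<i\le j}a_i^2\big)^{1/2}\lesssim\|F_j^\star\|\lesssim N^{-\alpha/d}$ and $\sum_{i>J}b_i^2\lesssim1$.
- (d) If $P\in\mathcal M^\circ(\alpha,\beta)$, then $\|F^A_j\|\lesssim\delta_j^\alpha$ and $\|F_j^Y\|\lesssim\delta_j^\beta+\delta_j^{\alpha_0}+\delta_j^\gamma$.

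*Proof.* Under the known design, $D_j=\Delta_j$, and $\|\Delta_jg\|$ is at most the distance from $g$ to $V_{j-1}$. On each cell of level $j-1$, replace $e$, $\mu$ and $\tau$ by their Taylor polynomials, using the zero polynomial at order $0$. The resulting approximations to $e\varphi$, $\mu$ and $e\tau$ lie in $V_{j-1}$. Since $\varphi$ is bounded on $C_h$, their errors are $O(\delta_j^\alpha)$, $O(\delta_j^\beta)$ and $O(\delta_j^\alpha+\delta_j^\gamma)$. This gives (a), (b) and (d).

Under the unknown design, $E_j$ is conditional expectation given the level-$j$ cell under $f\,d\nu_h$. The $L^2$ norm of that measure is equivalent to $\|\cdot\|$. Both $|D_jg|$ and $|\Delta_jg|$ are bounded by the oscillation of $g$ on the enclosing cell of level $j-1$. For $e\tau$, this oscillation is $O(\delta_j^\alpha+\delta_j^{\gamma\wedge1})$, which is $O(\delta_j^{\alpha_0}+\delta_j^\gamma)$ because $\alpha_0\le\alpha\le1$. This gives (a) and (d).

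For (b), apply the identity

$$D_jg=\frac{\Delta_j(fg)-(E_{j-1}g)\Delta_jf}{\Pi_jf}$$

to $g=e$ and $g=\mu+e\tau$, and subtract $D_j(e\tau)$ in the second case.

For (c), note that $\|F_j^\star\|\asymp\|E_je-E_{J_\star}e\|$ and $J_\star\le J$. The first and last inequalities follow from orthogonality of martingale differences. The middle one follows from the oscillation of $e$ on cells of side $\delta_{J_\star}<2N^{-1/d}$. ∎

### A.2 Rectangular sampling and the estimator

Consider the average of $H(O,O')$ over independent samples of sizes $n_1$ and $n_2$. Suppose that $|H|\lesssim w(X)w(X')|K_j(X,X')||g(X)|$. Then its variance is at most a constant times

$$\|g\|^2\Big\{\frac1{n_1h^d}+\frac1{n_2h^d}+\frac1{n_1n_2h^d\delta_j^d}\Big\}.\tag{4}$$

Indeed, the Hoeffding decomposition bounds the variance by

$$\frac{E(E[H\mid O])^2}{n_1}+\frac{E(E[H\mid O'])^2}{n_2}+\frac{EH^2}{n_1n_2}.$$

The kernel $K_j$ is $O(2^{jd})$ within a cell and vanishes across cells. So the first two numerators are $O(h^{-d}\|g\|^2)$ and the third is $O(h^{-2d}2^{jd}\|g\|^2)$.

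**Lemma 2.** Put $T(\eta)=\sum_{j>J}a_jb_j$. For a sufficiently large constant $j_0$ and every $P\in\mathcal H$,

$$E|\hat\tau_\eta-\tau(x_0)|\lesssim\eta+T(\eta).$$

*Proof.* Let $\varphi^\top\vartheta$ be the Taylor polynomial of $\tau$ at $x_0$, and put $g=\tau-\varphi^\top\vartheta$. Then $|g|\lesssim\eta$ on $C_h$ and $|\vartheta|\lesssim1$. Write $Q=E\hat Q$ and $R=E\hat R$.

*Known design.* Here $E[Z\mid O]=w(X)\{\varphi(X)A-\Pi_J(e\varphi)(X)\}$. For a unit vector $c$, put $\varphi_c=c^\top\varphi$. Then

$$c^\top Qc=\int e\varphi_c^2\,d\nu_h-\|\Pi_J(e\varphi_c)\|^2\ge\int e(1-e)\varphi_c^2\,d\nu_h\ge\varepsilon^2.$$

Also,

$$R-Q\vartheta=\int\big\{e\varphi(\mu+g)-\Pi_J(e\varphi)(\mu+eg)\big\}d\nu_h=\sum_{j>J}\int\Delta_j(e\varphi)\,\Delta_j\mu\,d\nu_h+O(\eta).$$

*Unknown design.* Here $E[Z\mid O]=w\,(\Pi_J\varphi)(\Pi_Jf)(A-E_Je)$, evaluated at $X$. Hence

$$Q=\int(\Pi_J\varphi)\varphi^\top\,(\Pi_Jf)(1-E_Je)\,ef\,d\nu_h.$$

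The scalar weight lies in $[\varepsilon^2/L^2,L^2]$, and $|\Pi_J\varphi-\varphi|\lesssim2^{-J}$. So $c^\top Qc\ge\varepsilon^2/(2L^2)$ once $j_0$ is large. Next,

$$R-Q\vartheta=\int(\Pi_J\varphi)(\Pi_Jf)\big\{(e-E_Je)\mu+(1-E_Je)eg\big\}f\,d\nu_h.$$

The factor $(\Pi_J\varphi)(\Pi_Jf)$ is bounded and constant on cells of level $J$. Martingale orthogonality therefore gives

$$R-Q\vartheta=\sum_{j>J}\int(\Pi_J\varphi)(\Pi_Jf)\,D_je\,D_j\mu\,f\,d\nu_h+O(\eta).$$

*Conclusion.* In both settings, $|R-Q\vartheta|\lesssim\eta+T(\eta)$, and the least singular value of $Q$ is at least $\varepsilon^2/(2L^2)$.

By (2) and (4), all entries of $\hat R$ and $\hat Q$ have variance $O(\eta^2)$. This includes the single-record part of $Z$ under the known design, whose variance contribution is $O(1/(nh^d))$. The singular-value condition in Algorithm 1 thus fails with probability $O(\eta^2)$, and the error is then at most one. When it holds, the error is $O(|\hat R-\hat Q\vartheta|)$. Take expectations. ∎

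### A.3 The roughness statistics

Define $T^\bullet$ as $\hat T^\bullet$ with each square root replaced by $\|F_j^\bullet\|$. Put $\bar t_\bullet=t_\bullet\vee r_o$.

**Lemma 3.** If $P\in\mathcal H$ and $\eta\ge t_\bullet$, then $E(\hat T^\bullet-T^\bullet)^2\lesssim\bar t_\bullet^{\,2}$. If $\eta\ge t_Y$, then $\sum_{j\in\mathcal J}\delta_j^{2\alpha_0}\lesssim\bar t_Y$.

*Proof.* Put $n_A=n_\star=N$ and $n_Y=n$. Each $\hat F^\bullet_{j,k}$ lies in a space of dimension $O(2^{jd})$. Its covariance operator $\Gamma$ has norm $O(1/(n_\bullet h^d))$. For $A$ and $Y$, this follows by bounding the second moment of one summand paired with a unit function. For $\star$, it follows from (4) at level $J_\star$, because $N\delta_{J_\star}^d\ge1$.

Put

$$G=\langle\hat F^\bullet_{j,1},\hat F^\bullet_{j,3}\rangle,\qquad x=\|F_j^\bullet\|,\qquad \rho_j=\frac{2^{jd/2}}{n_\bullet h^d}=(n_\bullet^2h^d\delta_j^d)^{-1/2}.$$

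By independence, $EG=x^2$ and

$$\operatorname{Var}G=2\langle F^\bullet_j,\Gamma F^\bullet_j\rangle+\operatorname{tr}\Gamma^2\lesssim x^2\rho_j+\rho_j^2.$$

The quantity $(G_+^{1/2}-x)^2$ is at most $|G-x^2|$, and also at most $(G-x^2)^2/x^2$. Use the first bound if $x^2\le\rho_j$ and the second otherwise. In both cases its expectation is $O(\rho_j)$.

By Minkowski's inequality, the root mean square error of $\hat T^\bullet$ is at most a constant times

$$v_\bullet=\sum_{j\in\mathcal J}\delta_j^{s_\bullet}\rho_j^{1/2}=n_\bullet^{-1/2}h^{-d/4}\sum_{j\in\mathcal J}\delta_j^{s_\bullet-d/4}.$$

If $s_\bullet\ne d/4$, the sum is geometric. Since $\kappa\ge2$,

$$v_\bullet\lesssim n_\bullet^{-1/2}h^{-d/4}\delta_-^{-(d/4-s_\bullet)_+}=\eta\,(t_\bullet/\eta)^{\kappa(s_\bullet)/2}\le t_\bullet.$$

If $s_\bullet=d/4$, then $\gamma<\infty$ and $|\mathcal J|\lesssim\log(1/\eta)\lesssim h^{-d/4}$. Hence

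$$v_\bullet\lesssim(nh^d)^{-1/2}=\eta(r_o/\eta)^{p_0/2}\le r_o.$$

This proves the first claim.

For the second, take $\bullet=Y$. Since $n\le N$ and $\delta_j\le\delta_+$, (2) gives $\rho_j\ge\eta$ on $\mathcal J$. Therefore

$$\sum_{\mathcal J}\delta_j^{2\alpha_0}\le\Big(\sum_{\mathcal J}\delta_j^{\alpha_0}\Big)^2\le\frac{v_Y^2}{\eta}\lesssim\bar t_Y.\qquad∎$$

The second claim is why the response statistic needs no preliminary estimate of $\tau$. Whenever that statistic is used, the roughness that $E[Y\mid X]$ inherits from the propensity is negligible.

### A.4 Errors of the check

**Lemma 4.**

- (a) Let $M$ exceed a sufficiently large constant. If $P\in\mathcal H$ and $T(\eta)>M\eta$, then
$$P(\text{the check passes})\lesssim M^{-2}\sum_{\bullet:\ \bar t_\bullet\le\eta}(\bar t_\bullet/\eta)^2.$$
- (b) If $P\in\mathcal M^\circ(\alpha,\beta)$ and $\eta\ge\ell$, the check fails with probability $O((\ell/\eta)^2)$. Under the unknown design, the same holds with $\mathcal M$ and $\ell_\star$ in place of $\mathcal M^\circ$ and $\ell$.

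*Proof.* (a) Lemma 1(a) gives $a_j\lesssim\delta_j^{\alpha_0}$, $b_j\lesssim\delta_j^{\beta_0}$ and $a_jb_j\lesssim\delta_j^{S_0}$. The levels with $\delta_j<\delta_-$ thus contribute $O(\eta)$ to $T(\eta)$. If $\eta\ge r(S_0)$, then $\mathcal J$ is empty by (3), which contradicts $T(\eta)>M\eta$. So the check can pass only through some index with $t_\bullet\le\eta$.

For every such index,

$$T(\eta)\lesssim\eta+T^\bullet.$$

For $A$, this is Lemma 1(b). For $Y$, it is Lemma 1(b), the second claim of Lemma 3 and $\sum_j\delta_j^\gamma\lesssim\eta$. For $\star$, it is Lemma 1(c), with Cauchy–Schwarz over $j$ when $\beta_0=0$.

Passing through that index then requires $|\hat T^\bullet-T^\bullet|\gtrsim M\eta$. Apply Lemma 3 and Chebyshev's inequality.

(b) If $\ell\ge r(S_0)$, the check passes surely. Otherwise the minimum in (1) is attained at its second or third entry.

Suppose that it is the second. Then $\bar t_A\le\ell$, $r(\alpha+\beta_0)\le\ell$ and $\alpha+\beta_0>S_0$. The scale $\delta_+(\eta)$ decreases in $\eta$, so Lemma 1(d) and (3) give

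$$T^A\lesssim\delta_+(\eta)^{\alpha+\beta_0}\le\delta_+(\ell)^{\alpha+\beta_0}\le\ell.$$

The constant is uniform because the exponent exceeds $S_0$. By Lemma 3, $E(\hat T^A)^2\lesssim\ell^2$, and Markov's inequality gives the claim.

For the third entry, the same argument applies with

$$T^Y\lesssim\delta_+(\ell)^{\alpha_0+\beta}+\sum_{\mathcal J}\delta_j^{2\alpha_0}+\delta_+(\ell)^\gamma\lesssim\ell.$$

Here we used Lemma 3 and $\delta_+(\ell)\le\ell^{1/\gamma}$.

Finally, consider $\ell_\star$. We may again assume $\ell_\star<r(S_0)$, so that $\bar t_\star\le\ell_\star$. Lemma 1(c) and (2) give $T^\star\lesssim N^{-\alpha/d}\delta_+^{\beta_0}\le N^{-(\alpha+\beta_0)/d}\le\ell_\star$. Conclude as before. ∎

## B Lower bounds for the original records

All laws in this appendix have $f\equiv1$ and binary responses.

Fix a smooth function $\omega$, supported in $[-1,1]^d$, with $\sum_{z\in\mathbb Z^d}\omega(x-z)^2=1$. Fix a smooth $B$, supported in $[-1/2,1/2]^d$, with $0\le B\le1$ and $B(0)=1$. Put $B_h(x)=B((x-x_0)/h)$. If $\gamma=\infty$, put instead $h=1$ and $B_h\equiv1$.

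For $0<\delta\le h\le1$ and independent uniform signs $\sigma_z$, define

$$G_\sigma(x)=B_h(x)\sum_z\sigma_z\,\omega(x/\delta-z).$$

Then $EG_\sigma=0$, $EG_\sigma^2=B_h^2$, and $\|G_\sigma\|_s\lesssim\delta^{-s}$ uniformly over $s\in[0,\bar s]$.

Take $a,b>0$, $a_0\in\{0,a\}$ and $b_0\in\{0,b\}$, and let $\sigma'$ be an independent copy of $\sigma$. Define two priors:

$$\pi_1:\quad e=\tfrac12(1+aG_\sigma),\qquad \tau=-abB_h^2,\qquad \mu=\tfrac12(1+bG_\sigma-\tau);$$

$$\pi_0:\quad e=\tfrac12(1+a_0G_\sigma),\qquad \tau=0,\qquad \mu=\tfrac12(1+b_0G_{\sigma'}).$$

Thus each perturbation in $\pi_1$ is either retained or removed in $\pi_0$. Let $\mathbb M_1$ and $\mathbb M_0$ be the resulting mixture laws of all $N$ records.

**Lemma 5.** There is $c_1\in(0,1)$ such that, if $a,b,N\delta^d\le c_1$, the squared Hellinger distance satisfies

$$H^2(\mathbb M_0,\mathbb M_1)\lesssim h^d\delta^d\big\{nNa^2b^2+N^2a^41_{a_0=0}+n^2b^41_{b_0=0}\big\}.$$

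*Proof.* Condition on the covariates, which have the same law under both mixtures. Put $s=2A-1$ and $y=2Y-1$. Relative to fair coins, a record under $\pi_1$ has likelihood $1+saG_\sigma$ if it is outcome-free, and

$$(1+saG_\sigma)(1+ybG_\sigma+ys\tau)$$

if it is labeled. For small $c_1$, every factor lies in $[1/2,3/2]$. Records outside $C_h$ have likelihood one.

Join two records in $C_h$ when their max-norm distance is at most $2\delta$. Distinct components involve disjoint sets of signs, so both conditional mixtures factor over components. A singleton has density one under both, because $EG_\sigma=0$ and $abEG_\sigma^2+\tau=0$.

Take a component with $k\ge2$ records, of which $l$ are labeled. Put

$$U=\prod_i\{1+s_iaG_\sigma(x_i)\},\qquad V=\prod_{i\text{ labeled}}\{1+y_ibG_\sigma(x_i)\}.$$

Deleting the terms $y_is_i\tau(x_i)$ changes the component density under $\pi_1$ by at most $C^kab1_{l\ge1}$, and leaves $E[UV]$. Since $|U-1|\le C^ka$ and $|V-1|\le C^kb1_{l\ge1}$, replacing $E[UV]$ by $EU\,EV$ has a cost of the same form. The linear terms have mean zero, so

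$$|EU-1|\le C^ka^2,\qquad |EV-1|\le C^kb^21_{l\ge2}.$$

Under $\pi_0$, the component density is $EU\,EV$, with $EU$ replaced by $1$ if $a_0=0$ and $EV$ replaced by $1$ if $b_0=0$. It is at least $4^{-k}$. After enlarging $C$, the squared Hellinger distance of the component is therefore at most

$$C^k\big\{a^2b^21_{l\ge1}+a^41_{a_0=0}+b^41_{b_0=0}1_{l\ge2}\big\}.\tag{5}$$

For $i\in\{0,1,2\}$, at most $n^iN^{k-i}/(k-i)!$ sets of $k$ records contain at least $i$ labeled records. Each set has $k^{k-2}$ possible spanning trees. A given tree is present with probability at most $h^d(4\delta)^{d(k-1)}$. Since $k^{k-2}/(k-2)!\le\exp(k)$, the expected number of such components is at most

$$\exp(k)\,n^iN^{2-i}h^d(4\delta)^d\,\{N(4\delta)^d\}^{k-2}.$$

Squared Hellinger distance is subadditive over independent components. Combine the last display with (5) and sum over $k$. The series converges for small $c_1$. ∎

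The next lemma finds a single scale at which each perturbation is either smooth enough to retain or too small to detect.

**Lemma 6.** Let $(\alpha,\beta)\in\Theta$, and suppose that $\eta:=\ell>r_o$. Put $h=\eta^{1/\gamma}$ and

$$\bar a(\delta)=\delta^\alpha\vee(N^2h^d\delta^d)^{-1/4},\qquad \bar b(\delta)=\delta^\beta\vee(n^2h^d\delta^d)^{-1/4}.$$

There are $\delta\in(0,\delta_+]$, amplitudes $a,b>0$ and $(\alpha',\beta')\in\Theta$ such that

$$ab=\eta,\qquad a\le\bar a(\delta)\wedge\delta^{\alpha'},\qquad b\le\bar b(\delta)\wedge\delta^{\beta'}.$$

*Proof.* All three entries of the minimum in (1) are at least $\eta$. The first gives $\delta_-\le\delta_+$, by (3). On the interval $[\delta_-,\delta_+]$, (2) and $S_0\ge\alpha_0+\beta_0$ give

$$\bar a\bar b\ge(nNh^d\delta^d)^{-1/2}\ge\eta,\qquad \delta^{\alpha_0+\beta_0}\ge\delta^{S_0}\ge\eta.\tag{6}$$

Consider the closed subsets

$$\mathcal A=\{\delta:\delta^{\beta_0}\bar a(\delta)\ge\eta\},\qquad \mathcal B=\{\delta:\delta^{\alpha_0}\bar b(\delta)\ge\eta\}$$

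of this interval. By (6), the product of the two left sides is at least $\eta^2$. So the two sets cover the interval.

The set $\mathcal A$ is nonempty. If $\eta\le r(\alpha+\beta_0)$, then $\delta_+^{\alpha+\beta_0}\ge\eta$, so $\delta_+\in\mathcal A$. Otherwise $r_o<\eta\le t_A$. This forces $\beta_0<d/4$, because $\beta_0\ge d/4$ would give $\kappa(\beta_0)\le p_0$ and $t_A\le r_o$. Then

$$\delta_-^{\beta_0}(N^2h^d\delta_-^d)^{-1/4}=\eta\,(t_A/\eta)^{\kappa(\beta_0)/2}\ge\eta,$$

so $\delta_-\in\mathcal A$. The same argument shows that $\mathcal B$ is nonempty.

An interval is connected, so some $\delta$ lies in both sets. At this $\delta$, the product $(\bar a\wedge\delta^{\alpha_0})(\bar b\wedge\delta^{\beta_0})$ is the least of four products, each at least $\eta$. Choose $a$ and $b$ no larger than the respective factors, with $ab=\eta$.

Note that $\delta<1$, since $\eta>r_o$ implies $n\ge2$. Put

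$$\alpha'=\bar s\wedge\frac{\log a}{\log\delta},\qquad \beta'=\bar s\wedge\frac{\log b}{\log\delta}.$$

Then $\alpha'\ge\alpha_0$ and $\beta'\ge\beta_0$. If neither equals $\bar s$, then $\delta^{\alpha'+\beta'}=\eta\le\delta^{S_0}$. If one does, then $\alpha'+\beta'\ge\bar s+(\alpha_0\wedge\beta_0)$. In both cases $\alpha'+\beta'\ge S_0$. ∎

**Lemma 7.** For every $\xi>0$ there is $c>0$ with the following property. For all $n$, $m$ and $(\alpha,\beta)\in\Theta$, there are finitely supported priors on $\mathcal M^\circ(\alpha,\beta)$ and on $\mathcal H$ such that:

- the first has $\tau\equiv0$;
- the second has a common target $\tau_1$ with $|\tau_1|\ge c\ell$;
- the two mixtures are within $\xi$ in total variation.

If $\ell$ is replaced by $r_o\vee\min\{r(S_0),t_A,t_Y\}$, the first prior can be the point mass at $P_\circ$.

*Proof.* Put $\eta=\ell$ and $h=\eta^{1/\gamma}$. Let $\theta>0$ be a small constant.

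If $\eta=r_o$, compare $P_\circ$ with the law that has $e=\mu=1/2$ and $\tau=\theta\eta B_h$. This law lies in $\mathcal H$. The squared Hellinger distance between the samples is $O(n\theta^2\eta^2h^d)=O(\theta^2)$.

If $\eta>r_o$, take $\delta,a,b,\alpha',\beta'$ from Lemma 6. Build $\pi_0$ and $\pi_1$ with scale $c_1^{1/d}\delta$ and amplitudes $\theta a$ and $\theta b$. In $\pi_0$, retain the propensity perturbation if $a\le\delta^\alpha$, and remove it otherwise. Treat the response perturbation likewise, according to whether $b\le\delta^\beta$.

For small $\theta$, the prior $\pi_0$ is supported on $\mathcal M^\circ(\alpha,\beta)$, and $\pi_1$ is supported on $\mathcal M(\alpha',\beta')$. To check the effect terms, note that $\|\tau\|_\gamma\lesssim\theta^2\eta h^{-\gamma}=\theta^2$ when $\gamma<\infty$. Also $\|\tau\|_{\beta'}\lesssim\theta^2$, because $\eta\le b\le\delta^{\beta'}\le h^{\beta'}$.

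By (2), the occupancy condition of Lemma 5 holds and $nNh^d\delta^da^2b^2\le1$. A removed propensity perturbation satisfies $N^2h^d\delta^da^4\le1$, since $a\le\bar a(\delta)$. A removed response perturbation satisfies $n^2h^d\delta^db^4\le1$. Lemma 5 gives $H^2\lesssim\theta^4$, while $\tau_1=-\theta^2\eta$.

In both cases, total variation is at most the Hellinger distance, so a small $\theta$ proves the claim.

For the last assertion, delete $\delta^\alpha$ and $\delta^\beta$ from $\bar a$ and $\bar b$. The proof of Lemma 6 still applies, because $\eta\le t_A\wedge t_Y$ places $\delta_-$ in both $\mathcal A$ and $\mathcal B$. Remove both perturbations. ∎

## C Acquisition algebra

*Proof of Proposition 1.* From the definition of $\kappa$,

$$\kappa(\alpha_0)+\kappa(\beta_0)\ge4+\frac d\gamma+\frac{2d-4S_0}{2S_0}=p(S_0),$$

with equality under the conditions of part 2. Also,

$$t_A^{\kappa(\beta_0)}\,t_Y^{\kappa(\alpha_0)}=(nN)^{-1}=r(S_0)^{p(S_0)}.$$

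This proves part 2. Since $r(S_0)\le1$, it also shows that $t_A$ and $t_Y$ cannot both be below $r(S_0)$.

If $\alpha_0\le S_0/2$, then $\kappa(\alpha_0)\ge p(S_0)/2$. Hence $t_Y\ge n^{-2/p(S_0)}\ge r(S_0)$, which completes part 1.

For part 3, we have $\kappa(0)=p(S_0)/2+1$. The inequality $t_A<r(S_0)$ is equivalent to $N^{p(S_0)-\kappa(0)}>n^{\kappa(0)}$. Part 1 disposes of $t_Y$.

For part 4, the third entry of the minimum in (1) can be dropped, by part 1. Each of $r(S)=O(r_o)$ and $N^{-S/d}=O(r_o)$ is equivalent to $n^{d/(Sp_0)}=O(N)$. Likewise, $t_A=O(r_o)$ is equivalent to $n^{\kappa(\beta_0)/p_0}=O(N)$. So $\ell=O(r_o)$ and $\ell_\star=O(r_o)$ are both equivalent to $n^q=O(N)$. Theorem 1 gives sufficiency. Theorem 2 gives necessity, since $\mathcal M^\circ\subseteq\mathcal M$. ∎

Inverting each power in (1) shows that, for $\eta<1$,

$$\ell(n,\lambda n)\le\eta\quad\Longleftrightarrow\quad\lambda n\ge W_\lambda(\eta).\tag{7}$$

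The second or third entry in $W_\lambda$ can be deleted when its smoothness sum is at most $S_0$. The remaining exponents are bounded uniformly over $\Theta$. Multiplying $\eta$ or $\lambda$ by a constant therefore changes $W_\lambda(\eta)$ by at most a constant factor.

## D Verification note

The proofs have not been machine-checked. They use only standard facts about Taylor approximation, martingales, two-sample averages and Hellinger distance. No theorem from the papers discussed in Section 2 is assumed.

## E Proofs of the main results

*Proof of Theorem 1.* The case $n<6$ is immediate, so let $n\ge6$.

Sum Lemma 4(a) over the dyadic values of $\eta$ with $T(\eta)>M\eta$. For each index, the terms $(\bar t_\bullet/\eta)^2$ are at most one and decrease geometrically. Hence

$$P\{T(\hat\eta)>M\hat\eta\}\le CM^{-2}\quad\text{for every }P\in\mathcal H.$$

Choose $M$ so that this is at most $\zeta/2$. The value $\hat\eta$ depends on folds 1–4, while the estimators depend on folds 5–6. Condition on folds 1–4. When $T(\hat\eta)\le M\hat\eta$, Lemma 2 and Markov's inequality bound the probability of missing the target by $C(1+M)/\Lambda$. A large $\Lambda$ gives honesty.

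If $\hat\eta>2\ell$, then the check failed at $\hat\eta/2$. By Lemma 4(b),

$$E\hat\eta\le2\ell+\sum_{\text{dyadic }\eta\in[\ell,1]}2\eta\cdot C(\ell/\eta)^2\lesssim\ell.$$

The argument for $\ell_\star$ is identical. ∎

*Proof of Theorem 2.* Theorem 1 gives the upper bound.

For the lower bound, apply Lemma 7 with $\xi=(1-2\zeta)/2$. Under the first mixture, an honest interval contains $0$ with probability at least $1-\zeta$. It contains $\tau_1$ with probability at least $1-\zeta-\xi$. Its length is therefore at least $c\ell$ with probability at least $\xi$.

Some law in the support of the first prior then has $E|I|\ge c\xi\ell$. The last assertion of Lemma 7 gives the bound at $P_\circ$. ∎

*Proof of Theorem 3.*

*The rule.* Put $\eta'=\eta/\Lambda$, for a large constant $\Lambda$. Start at the least $k\ge3$ with $2^{-k/p_0}\le\eta'$. At stage $k$, draw a fresh batch with $n=2^k$ and $N=\lambda n$, at a cost of at most $2\lambda n$. Run the check at $\eta'$. If it passes, report $\hat\tau_{\eta'}$ from that batch. Otherwise move to stage $k+1$. The rule stops no later than the first stage with $r(S_0)\le\eta'$.

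*Validity.* Each $\bar t_\bullet$ decreases by at least a fixed factor from one stage to the next. The bounds of Lemma 4(a) therefore sum to $O(M^{-2})$ over the stages. Outside an event of this probability, the rule stops at a stage with $T(\eta')\le M\eta'$. Stopping does not depend on folds 5–6 of any batch. As in Theorem 1, large $M$ and $\Lambda$ make the rule $\eta$-valid.

*Cost.* By Lemma 4(b), the check fails with probability at most $1/4$ once $\ell(2^k,\lambda2^k)$ is below a small multiple of $\eta'$. Let $k_*$ be the first such stage. By (7), $\lambda2^{k_*}\lesssim W_\lambda(\eta)$. The batches are independent, so stage $k_*+i$ is reached with probability at most $4^{-i}$. Its cost is $O(\lambda2^{k_*+i})$, and the earlier stages cost $O(\lambda2^{k_*})$ in total. Summing gives the upper bound.

*Lower bound.* Suppose that an $\eta$-valid rule has expected cost at most $W$ throughout $\mathcal M^\circ(\alpha,\beta)$. Put

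$$\xi=\frac{1-2\zeta}3,\qquad n=1\vee\Big\lceil\frac W{\xi\lambda}\Big\rceil,\qquad m=\lambda n.$$

A sample of these sizes suffices to simulate the rule until its cost exceeds $\lambda n$. Take the priors of Lemma 7. Consider the event that the rule stops within this cost and reports a value in $[-\eta,\eta]$.

Under the first mixture, this event has probability at least $1-\zeta-\xi$, by validity and Markov's inequality. If $c\,\ell(n,(\lambda+1)n)>2\eta$, its probability under the second mixture is at most $\zeta$. The difference is then at least $2\xi$, which contradicts the total variation bound.

Hence $\ell(n,(\lambda+1)n)\le2\eta/c$. For $\eta\le\eta_0:=(c\wedge1)/4$, this forces $n\ge2$, so $\lambda n\le2W/\xi$. By (7),

$$W\gtrsim(\lambda+1)n\ge W_{\lambda+1}(2\eta/c)\gtrsim W_\lambda(\eta).\qquad∎$$

## References

- Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.
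- Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
- Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.
- CausalSmith. Working paper on pointwise treatment-effect estimation with outcome-free records. https://causalsmith.org/papers/stat_twosample_pointcate_annotation_frontier_v1.
- Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli* 29.
- Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
- Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.
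- Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. *Math. Methods Statist.* 12.
- Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
- Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35.
- Liu, L., Mukherjee, R., Robins, J. M. and Tchetgen Tchetgen, E. (2021). Adaptive estimation of nonparametric functionals. *J. Mach. Learn. Res.* 22.
- Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
- Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
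- Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Robins, J. M. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.
- Tang, R. and Yang, Y. (2023). Minimax nonparametric two-sample test under adversarial losses. *AISTATS*.
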